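\documentclass[smallcondensed]{svjour3}

\usepackage{amsmath,amssymb,enumerate,cite}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\CoP}{\mathcal{COP}}
\newcommand{\SDD}{\textup{SDD}}
\newcommand{\tr}{{\rm tr}}

\title{Polynomial-time inner approximation of completely positive programs in the sign-invariant model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Completely positive programs are NP-hard to approximate even when they have one constraint, and adaptive inner approximations of the completely positive cone lack a separation oracle to guide them. In this paper we show that this obstacle disappears in the sign-invariant model, a classical average-case model of linear programming. For \emph{arbitrary} data with a fixed number of constraints, once the signs of the variables are flipped at random, a polynomial-time algorithm finds with probability $1-\delta$ an inner approximation of bounded size that is accurate to within $\varepsilon$, under a quantitative Slater condition. The main tool is an inequality valid for every symmetric matrix: up to a factor of two, a random signing fails to be copositive as often as a random principal submatrix fails to be positive semidefinite. For orthogonally invariant data of order $n$ we allow $o(n)$ constraints, and the optimal value is asymptotically that of a semidefinite program of order $n/2$. For the random instances of Gouveia, Pong and Saee we find the asymptotic value in closed form. Our scheme attains it, while the doubly nonnegative bound and all problem-independent graph-based approximations of subexponential size miss it by an unbounded factor.
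\end{abstract}

\section{Introduction}

Many hard problems of combinatorial and nonconvex quadratic optimization become linear when they are written over the cone of completely positive matrices; see \cite{Bur09,dKP02}. The resulting programs have the form
\begin{equation}\label{P}
\begin{array}{rl}
v_p:=\min & \tr(CX)\\
{\rm s.t.} & \tr(A_iX)=b_i,\ i=1,\ldots,m,\\
& X\in\CP^n,
\end{array}
\end{equation}
where $\CP^n$ is the convex cone generated by the matrices $xx^T$ with $x\in\R^n_+$. Their duals are
\begin{equation}\label{Dual}
\begin{array}{rl}
\max & b^Ty\\
{\rm s.t.} & C-\sum_{i=1}^m y_iA_i\in\CoP^n,
\end{array}
\end{equation}
where the copositive cone $\CoP^n$ consists of the symmetric matrices whose quadratic form is nonnegative on $\R^n_+$.

Testing copositivity is co-NP-complete \cite{MK87}, so one usually replaces $\CP^n$ by a tractable cone. Lower bounds on $v_p$ come from the doubly nonnegative cone and from sums of squares \cite{Par00}. Feasible points and upper bounds require inner approximations, which may be polyhedral \cite{BD09,Yil12} or semidefinite \cite{Las14}. Gouveia, Pong and Saee \cite{GPS} introduced a second-order cone family indexed by graphs embedded in the simplex, together with heuristics that adapt the graph to the problem. They point out what stands in the way of a guarantee. In semidefinite programming an inner approximation can be improved by separating its dual solution from the dual cone \cite{ADH17}, but here that step is itself a copositivity test. The same hard subproblem appears in the recent subgradient method of \cite{NPT25}. For lack of a reliable optimal value, the random experiments in \cite[Section~5.1]{GPS} also leave open how much of the observed gap is due to the inner approximation and how much to the doubly nonnegative bound.

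Polynomial-time guarantees are known in special cases. There is an approximation scheme for quadratic minimization over the simplex \cite{BdK02}. Its error scales with the sum of the entries of $X$, which can be $n$ times the trace. The result closest to ours is due to Montanari and Richard \cite{MR16}. For nonnegative principal component analysis, which is the case $m=1$, $A_1=I$, they found the limiting value for Gaussian matrices, with or without a spike, and reached it by message passing. Bandeira, Kunisky and Wein \cite{BKW21} proved that the doubly nonnegative relaxation of the unspiked problem is not tight, and gave evidence that no efficient algorithm can certify its value. In linear programming much less randomness is needed. The analyses of the simplex method in \cite{AM85,Tod86} allow arbitrary nondegenerate data and randomize only the directions of the inequalities. This is known as the \emph{sign-invariant model}.

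In this paper we prove that \eqref{P} has a polynomial-time approximation scheme in that model when $m$ is fixed (Theorem~\ref{thm:main}). The matrices $C,A_1,\ldots,A_m$ are arbitrary, and they are conjugated by one random diagonal sign matrix. No independence of entries or limiting spectrum is assumed. Without the signs the same task is NP-hard. The proof rests on a comparison between the $2^n$ orthants and the $2^n$ coordinate subspaces (Theorem~\ref{thm:half}), which turns copositivity into a question about eigenvalues. It is known that the orthant behaves like a subspace of dimension $n/2$ in random \emph{convex} problems \cite{ALMT14}; the point here is that it does so for indefinite quadratic forms. For orthogonally invariant data we allow $m=o(n)$ and identify $v_p$ with the value of a semidefinite program of half the order (Theorem~\ref{thm:rot}). This settles, as $n\to\infty$, the question about the random instances of \cite{GPS}: a problem-dependent inner approximation attains $(1+o(1))v_p$, and the doubly nonnegative bound is $o(v_p)$ (Theorem~\ref{thm:random}). Our algorithms produce feasible points and no certificates of optimality, so they are consistent with \cite{BKW21}.

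Section~\ref{sec:not} fixes the notation. We compare orthants with subspaces in Section~\ref{sec:half}, and turn the comparison into an approximate copositivity test in Section~\ref{sec:test}. The inner approximation schemes are in Section~\ref{sec:inner}, and the random instances are treated in Section~\ref{sec:random}.

\subsection{Notation and blanket assumptions}\label{sec:not}

We write $\cS^n$ for the symmetric matrices of order $n$, $I$ for the identity, $E$ for the all-ones matrix, and $[n]=\{1,\ldots,n\}$. Norms are Euclidean for vectors and spectral for matrices. For $S\in\cS^n$, the eigenvalues are $\lambda_1(S)\le\lambda_2(S)\le\cdots$, the number of negative ones is $\nu(S)$, and
\[
\lambda_+(S):=\min\{x^TSx:\ x\ge0,\ \|x\|=1\}.
\]
Thus $S$ is copositive exactly when $\lambda_+(S)\ge0$. For a set $B$ of indices, $S_B$ is the corresponding principal submatrix and $\R^B$ is the coordinate subspace. The empty matrix counts as positive definite. The letter $D$ always denotes a diagonal matrix of independent uniform signs, and $H$ a uniformly random subset of the index set at hand. Running times count real arithmetic operations, square roots and uniform random samples.

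Let $G$ be a graph whose vertices are the rows of a nonnegative matrix $U$ with row sums one. The cone $\SDD^G_+(U)$ of \cite{GPS} is generated by the matrices $xx^T$ with $x$ on a segment joining two adjacent vertices. Replacing $\CP^n$ by this cone in \eqref{P} gives a second-order cone program. Its value, $+\infty$ if it is infeasible, is denoted by $v_p(G,U)$. We always have $v_p(G,U)\ge v_p$.

Put $A_0=C$, $\cA(X)=(\tr(A_iX))_{i=0}^m$ and $\cA^*y=\sum_{i=0}^my_iA_i$. Our guarantees for \eqref{P} use the following {\bf assumptions}.
\begin{enumerate}[{\bf A}1.]
\item $\|\cA^*y\|\le\|y\|$ for all $y\in\R^{m+1}$.
\item Problem \eqref{P} has an optimal solution of trace at most one.
\item If $b$ is replaced by any $b'$ with $\|b'-b\|\le\rho$, then \eqref{P} has a feasible point of trace at most one.
\end{enumerate}
Assumption {\bf A}1 only fixes the scale of the data. We call \eqref{P} \emph{$\rho$-regular} when {\bf A}2 and {\bf A}3 hold. Any program with linearly independent constraints that satisfies the primal and dual Slater conditions is $\rho$-regular for some $\rho>0$ after $b$ is scaled.

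\section{Copositivity under random signs}\label{sec:half}

In this section we relate the copositivity of $DSD$ to the spectrum of $S_H$. The first inequality below is an instance of Pajor's form of the Sauer--Shelah lemma \cite{Paj85}, and we include its proof for completeness. Counting the orthants met by a convex set goes back to Lawrence \cite{Law83}. The second inequality is where we use that the set in question is defined by a quadratic form.

\begin{theorem}\label{thm:half}
For every $S\in\cS^n$,
\[
\Prob(\nu(S_H)\ge1)\ \le\ \Prob(DSD\notin\CoP^n)\ \le\ \Prob(\nu(S_H)\ge1)+\Prob(\nu(S_H)=1).
\]
\end{theorem}

\begin{proof}
Let $N=\{x:\ x^TSx<0\}$. Consider products $K=K_1\times\cdots\times K_n$ in which every factor is one of $\{0\}$, $\R$, $\R_+$ and $-\R_+$. Let $\beta(K)$ be the number of connected components of the semialgebraic set $N\cap K$, and let $\chi(K)=\min\{\beta(K),1\}$. Fix all factors but one, and denote the four resulting products by $K^0,K^\R,K^+,K^-$. We claim that
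\begin{equation}\label{swap}
\begin{aligned}
\chi(K^+)+\chi(K^-)&\ge\chi(K^0)+\chi(K^\R),\\
\beta(K^+)+\beta(K^-)&\le\beta(K^0)+\beta(K^\R).
\end{aligned}
\end{equation}
The first inequality holds because $K^0=K^+\cap K^-$ and $K^\R=K^+\cup K^-$. For the second, form a bipartite multigraph whose vertices are the components of $N\cap K^+$ and those of $N\cap K^-$. Each component of $N\cap K^0$ gives an edge, joining the two vertices that contain it. This graph has at least $\beta(K^+)+\beta(K^-)-\beta(K^0)$ components. Taking the union of the vertices in each of them partitions $N\cap K^\R$ into finitely many nonempty relatively closed sets. There are at most $\beta(K^\R)$ such sets, which proves the claim.

Now apply \eqref{swap} to the $n$ coordinates in turn, each time summing over the choices in the other coordinates. This gives
\[
\Ex\,\chi(\R^H)\le\Ex\,\chi(D\R^n_+)\le\Ex\,\beta(D\R^n_+)\le\Ex\,\beta(\R^H).
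\]
The second expectation is $\Prob(DSD\notin\CoP^n)$. The set $N\cap\R^H$ is empty if $\nu(S_H)=0$, and is otherwise homotopy equivalent to the unit sphere of $\R^{\nu(S_H)}$. Hence $\beta(\R^H)$ equals $0$, $2$ or $1$ according as $\nu(S_H)$ is $0$, $1$ or larger. \qed
\end{proof}

\begin{example}
The matrix $S=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ has $\Prob(\nu(S_H)\ge1)=\Prob(\nu(S_H)=1)=1/4$, and half of its signings are copositive. So the upper bound can be attained.
\end{example}

When the two smallest eigenvalues of $S_H$ are close, the two bounds nearly agree. For instance, the law of large numbers proved in \cite{MR16} for unspiked Gaussian matrices can be sharpened to a central limit theorem.

\begin{corollary}
Let the entries of $W\in\cS^n$ on and above the diagonal be independent copies of a symmetric sub-Gaussian variable of variance one. Then $\lambda_+(W)+\sqrt{2n}$ converges in distribution to a centered Gaussian of variance $1/2$.
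\end{corollary}

\begin{proof}
The matrices $W$ and $DWD$ have the same law. Applying Theorem~\ref{thm:half} to $W-tI$ and averaging over $W$, we get
\[
\Prob(\lambda_1(W_H)<t)\le\Prob(\lambda_+(W)<t)\le2\Prob(\lambda_1(W_H)<t)-\Prob(\lambda_2(W_H)<t).
\]
By eigenvalue rigidity \cite{EYY12}, $\lambda_j(W_H)+2\sqrt{|H|}\to0$ in probability for $j=1,2$. Since $|H|$ is binomial, $\sqrt{2n}-2\sqrt{|H|}$ has the stated Gaussian limit. \qed
\end{proof}

\subsection{An algorithmic refinement}

We next make the first inequality of Theorem~\ref{thm:half} constructive, at the cost of a constant factor. It is convenient to single out one coordinate. We index matrices by $\{0,1,\ldots,k\}$ and write
\[
Q=\begin{bmatrix}a&c^T\\ c&T\end{bmatrix},\qquad \hat D=\begin{bmatrix}1&0\\0&D\end{bmatrix},\qquad g_Q(B)=\lambda_1(Q_{\{0\}\cup B})\quad(B\subseteq[k]).
\]
The following is an active-set method in the style of \cite{LH74}, with a small random perturbation. It takes a matrix $Q$ with $\|Q\|\le2$ and $k\ge1$, and a tolerance $\eta\in(0,1)$.

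\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\begin{description}
\item {\bf Scheme 1: Search for a negative direction}
\item[Step 0.] Draw $\xi$ uniformly from $[-\eta/k,\eta/k]^k$. Put $f(x)=a+2(c+\xi)^Tx+x^TTx$, $w(x)=Tx+c+\xi$ and $\theta=\eta/k^2$. Start at $x=0$.
\item[Step 1.] If $f(x)<0$, return $(1,x)$. Otherwise, if $w_j(x)\ge-\theta$ for all $j$, report failure. Otherwise add $\theta/2$ to a coordinate $x_j$ with $w_j(x)<-\theta$.
\item[Step 2.] Let $B$ be the support of $x$. If $T_B\succ0$ and $w(x)$ vanishes on $B$, go to Step~1. If not, make one of the following moves and repeat Step~2.

(a) If $T_B\succ0$, move towards the minimizer of $f$ on $\R^B$ until it is reached or a coordinate vanishes.

(b) Otherwise take $0\ne d\in\R^B$ with $d^TTd\le0$ and $w(x)^Td\le0$. If both are zero, orient $d$ so that it has a negative entry. If $d$ has a negative entry, move along $d$ until a coordinate vanishes. If it has none, move along $d$ until $f(x)<0$ and return $(1,x)$.
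\end{description}
}}
\medskip

The analysis counts sign patterns for each possible final support, as in the sign-invariant analyses of pivoting methods \cite{AM85,Tod86}.

\begin{lemma}\label{lem:active}
Scheme~1 has the following properties.
\begin{enumerate}[{\rm (i)}]
\item It stops in time polynomial in $k$ and $1/\eta$. A returned vector $v$ satisfies $v\ge0$ and $v^TQv<\eta\|v\|^2$.
\item On input $\hat DQ\hat D$, it fails with probability at most $3\,\Prob(g_Q(H)\ge-\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (i). The iterates are nonnegative and $f(0)\le2$. The move in Step~1 lowers $f$ by at least $\theta^2-\|T\|\theta^2/4\ge\theta^2/2$, so it is made at most $4/\theta^2+1$ times. A move in Step~2 does not increase $f$, and it either shrinks the support or is the last move of that step. Each move can be computed by symmetric Gaussian elimination. Finally, $\|\xi\|\le\eta$, so a returned $v=(1,x)$ has $v^TQv=f(x)-2\xi^Tx<2\eta\|x\|\le\eta\|v\|^2$.

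We turn to (ii). Write $\xi=D\zeta$. Then $\zeta$ is uniform on the same cube and independent of $D$. In the variable $x'=Dx$, the function being minimized is
\[
f'(x')=a+2(c+\zeta)^Tx'+x'^TTx'.
\]
Suppose that the scheme fails at a point with support $B$. Then $T_B\succ0$, and $x'$ is the unique minimizer $x^B$ of $f'$ on $\R^B$. Moreover $f'(x^B)\ge0$, so $f'\ge0$ on $\R^B$. The matrix of $f'$ is within $\eta$ of $Q$, and therefore $g_Q(B)\ge-\eta$. With $w^B=Tx^B+c+\zeta$, failure also requires
\begin{equation}\label{signs}
d_{ii}x^B_i>0\quad(i\in B),\qquad d_{jj}w^B_j\ge-\theta\quad(j\notin B).
\end{equation}
Fix $B$ with $T_B\succ0$ and condition on $(\zeta_i)_{i\in B}$, which determines $x^B$. The $k$ events in \eqref{signs} are now independent. Those of the first kind have probability at most $1/2$. Those of the second kind have probability $\frac12(1+\Prob(|w^B_j|\le\theta))\le\frac12(1+1/k)$. Hence \eqref{signs} has probability at most $3\cdot2^{-k}$. Summing over the sets $B$ with $g_Q(B)\ge-\eta$ gives (ii). \qed
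\end{proof}

Together, the two results show that local search is almost globally optimal whenever $g_Q(H)$ is concentrated.

\begin{proposition}\label{prop:search}
There is a randomized algorithm, polynomial in $k$ and $1/\eta$, that takes a matrix in $\cS^{k+1}$ of norm at most one and returns a unit vector $x\ge0$, with the following property. For every such $Q$ and every $\mu\in\R$, on input $\hat DQ\hat D$ we have
\[
\mu-\eta\le\lambda_+(\hat DQ\hat D)\le x^T\hat DQ\hat Dx\le\mu+4\eta
\]
with probability at least $1-3\,\Prob(|g_Q(H)-\mu|>\eta)$.
\end{proposition}

\begin{proof}
The case $k=0$ is trivial. Otherwise, run Scheme~1 on the input minus $tI$ for every $t\in\eta\Z\cap[-1,1]$. Return the best of $e_0$ and the normalized outputs.

Conjugation is unaffected by a global change of sign, so $\hat DQ\hat D$ is distributed as a uniformly random signing of $Q$. Adding the index $0$ to a set can only lower the least eigenvalue of the submatrix. Theorem~\ref{thm:half} thus shows that the first inequality fails with probability at most $2\,\Prob(g_Q(H)<\mu-\eta)$.

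It remains to show that the last inequality fails with probability at most $3\,\Prob(g_Q(H)>\mu+\eta)$. This is trivial if $\mu+4\eta\ge1$ or $\mu+\eta<-1$. In the other cases one of the shifts $t$ lies in $(\mu+2\eta,\mu+3\eta]$, and we apply Lemma~\ref{lem:active} to $Q-tI$. \qed
\end{proof}

\section{An approximation scheme for copositivity}\label{sec:test}

The aim of this section is to approximate $\lambda_+(DSD)$ for every $S$, with no assumption of concentration. We first check that the signs are needed.

\begin{proposition}\label{prop:hard}
There is an $\varepsilon_0>0$ such that it is NP-hard to approximate $\lambda_+(S)$ to within $\varepsilon_0\|S\|$.
\end{proposition}

\begin{proof}
Let $A$ be the adjacency matrix of a cubic graph with $k$ vertices and maximum cut $\gamma$. For $x=(u,v)\in\R^{2k}$, put $z=u-v$ and $s=u+v$, and let $\bar s$ be the projection of $s$ onto the constant vectors. For $L>0$, define $S$ by
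\[
x^TSx=z^TAz+Lp,\qquad p=\|s-\bar s\|^2+2u^Tv.
\]
Then $\|S\|\le6+3L$. Let $x\ge0$ be a unit vector. We have $\|z\|\le1$, $\|\,|z|-s\|^2\le4u^Tv\le2p$, $\|s-\bar s\|^2\le p$ and $|\,\|\bar s\|^2-1|\le p$. So $z$ is within $4\sqrt p$ of $\sigma/\sqrt k$ for some $\sigma\in\{\pm1\}^k$, and
\[
x^TSx\ge\sigma^TA\sigma/k-24\sqrt p+Lp\ge\sigma^TA\sigma/k-144/L.
\]
Conversely, every $z=\sigma/\sqrt k$ occurs with $p=0$. Since $\min_\sigma\sigma^TA\sigma=3k-4\gamma$, the number $\lambda_+(S)$ is within $144/L$ of $3-4\gamma/k$. Now $\gamma\ge3k/4$, and maximum cut is APX-hard on cubic graphs \cite{AK00}. It suffices to take $L$ large and then $\varepsilon_0$ small. \qed
\end{proof}

In general $g_Q(H)$ is not concentrated, as matrices with small diagonal blocks show. We will see that it becomes concentrated after a bounded number of coordinates is deleted. The argument follows the pattern of the junta theorems for functions of bounded total influence \cite{Fri98,FV16}, and starts from the following observation.

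\begin{lemma}\label{lem:self}
Let $Q$ be symmetric of order at least two with $\|Q\|\le1$, and let $Q^{(i)}$ be obtained by deleting row and column $i$. The numbers $\lambda_1(Q^{(i)})-\lambda_1(Q)$ lie in $[0,2]$ and have sum at most $4$.
\end{lemma}

\begin{proof}
Only the sum needs an argument. Let $v$ be a unit eigenvector for $\lambda=\lambda_1(Q)$ and put $v'=v-v_ie_i$. Then $v'^T(Q-\lambda I)v'=v_i^2(q_{ii}-\lambda)\le2v_i^2$. If $v_i^2\le1/2$, the $i$th number is at most $2v_i^2/(1-v_i^2)\le4v_i^2$. Otherwise it is at most $2\le4v_i^2$. \qed
\end{proof}

\begin{lemma}\label{lem:delete}
For every $\kappa>0$ there is a $\tau>0$ with the following property. Given $Q_1,\ldots,Q_N\in\cS^{k+1}$ of norm at most one and $\delta\in(0,1)$, one can compute a set $R\subseteq[k]$ with $|R|\le8N/\tau$ such that, with probability at least $1-\delta$,
\[
{\rm Var}_H\,g_{Q_\ell}(H\setminus R)\le\kappa\qquad(\ell=1,\ldots,N).
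\]
The time is polynomial in $k$, $N$, $1/\tau$ and $\log(1/\delta)$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $R$, and put $g(H)=g_{Q_\ell}(H\setminus R)$. Let
\[
\partial_ig=g(H\setminus\{i\})-g(H\cup\{i\})\in[0,2],\qquad \alpha_i=\Ex\,\partial_ig,\qquad\beta_i=\Ex(\partial_ig)^2\le2\alpha_i.
\]
As $\partial_ig$ does not depend on whether $i\in H$, Lemma~\ref{lem:self} gives $\sum_i\alpha_i=2\,\Ex\sum_{i\in H}\partial_ig\le8$. Talagrand's inequality \cite[Theorem~1.5]{Tal94} states that, for an absolute constant $c_0$,
\[
{\rm Var}\,g\le c_0\sum_{i:\,\alpha_i>0}\frac{\beta_i}{1+\log(\sqrt{\beta_i}/\alpha_i)}.
\]
Suppose that all $\alpha_i\le\tau<1$. The terms with $\beta_i\le\alpha_i^2/\sqrt\tau$ add up to at most $8\sqrt\tau$, and the others to at most $64/\log(1/\tau)$. We choose $\tau$ so small that this forces ${\rm Var}\,g\le\kappa$.

Start with $R=\emptyset$ and estimate all the $\alpha_i$, for every $\ell$, to within $\tau/4$. If some estimate exceeds $3\tau/4$, add that index $i$ to $R$ and repeat, allowing at most $8N/\tau$ additions. Assume that the estimates are correct. An addition then raises one of the means $\Ex\,g_{Q_\ell}(H\setminus R)$ by $\alpha_i/2\ge\tau/4$, and it lowers none. These means lie in $[-1,1]$, so the limit on additions never interrupts the process. Hence it ends with all $\alpha_i\le\tau$. The estimates are obtained by sampling $H$ and computing eigenvalues to accuracy $\tau/16$ by bisection. By Hoeffding's inequality, polynomially many samples make all of them correct with probability $1-\delta$. \qed
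\end{proof}

The deleted coordinates may be important for the optimum. We deal with this by enumerating their values and deleting again. The successive deleted sets are disjoint, so one of them carries little of the optimal vector.

\begin{theorem}\label{thm:test}
Let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm with running time $F(\varepsilon,\delta)\,n^{O(1)}$ such that, for every $S\in\cS^n$ with $\|S\|\le1$, on input $DSD$ it returns a unit vector $x\ge0$ satisfying
\[
\Prob\big(x^TDSDx\le\lambda_+(DSD)+\varepsilon\big)\ge1-\delta.
\]
The exponent of $n$ is an absolute constant.
\end{theorem}

\begin{proof}
We may assume that $S$ and $D$ are given separately. Indeed, given $T=DSD$, the algorithm can draw its own sign matrix $D'$ and form $S'=D'TD'$. Then $T=D'S'D'$, and $D'$ is independent of $S'$.

Put $\eta=\varepsilon/11$ and $L=\lceil\eta^{-2}\rceil$. Without looking at $D$, we construct sets $\{1\}=J_1\subseteq\cdots\subseteq J_{L+1}\subseteq[n]$. Given $J_t$, choose a finite set $V_t$ of unit vectors of $\R^{J_t}$ that contains an $\eta$-net of the part of the unit sphere in each closed orthant. Its size can be bounded in terms of $|J_t|$ and $\eta$. For $z\in V_t$, consider the matrix of the form $S$ in the orthonormal system $z,(e_i)_{i\notin J_t}$, where $z$ has index $0$. Apply Lemma~\ref{lem:delete} to these $|V_t|$ matrices, with
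\[
\kappa=\frac{\eta^2\delta}{6L|V_t|}
\]
and failure probability $\delta/(2L)$. Call the resulting set $R_t$, and let $J_{t+1}=J_t\cup R_t$. By induction, all the sizes $|J_t|$ and $|V_t|$ are bounded in terms of $\varepsilon$ and $\delta$ alone.

Let $Q_{t,z}$ be the matrix of $S$ in the system $z,(e_i)_{i\notin J_{t+1}}$, and let $Q'_{t,z}$ be the matrix of $DSD$ in the system $Dz,(e_i)_{i\notin J_{t+1}}$. Then $Q'_{t,z}=\hat DQ_{t,z}\hat D$, where $\hat D$ is formed from the signs outside $J_{t+1}$. Run the algorithm of Proposition~\ref{prop:search} on each $Q'_{t,z}$. When $Dz\ge0$, its output is the coordinate vector of a nonnegative unit vector of $\R^n$. Return the best of these vectors.

With probability at least $1-\delta/2$, all the uses of Lemma~\ref{lem:delete} succeed. Condition on their outcomes, and take $\mu=\Ex\,g_{Q_{t,z}}(H)$ in Proposition~\ref{prop:search}. By Chebyshev's inequality, the value found for $(t,z)$ exceeds $\lambda_+(Q'_{t,z})+5\eta$ with probability at most $\delta/(2L|V_t|)$. Hence, with probability at least $1-\delta$ overall, this happens for no pair.

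Finally, let $u$ attain $\lambda_+(DSD)$. Since $R_1,\ldots,R_L$ are disjoint, $\|u_{R_t}\|\le\eta$ for some $t$. Put $\alpha=\|u_{J_t}\|$, and pick $z\in V_t$ with $Dz\ge0$ and $\|u_{J_t}-\alpha Dz\|\le\eta$. The vector $u'=\alpha Dz+\sum_{i\notin J_{t+1}}u_ie_i$ is within $\sqrt2\eta$ of $u$. It is therefore nonzero, and $u'/\|u'\|$ is within $3\eta$ of $u$. It follows that $\lambda_+(Q'_{t,z})\le\lambda_+(DSD)+6\eta$. The returned value is thus at most $\lambda_+(DSD)+11\eta$. \qed
\end{proof}

The function $F$ given by this proof is a tower of height $O(\varepsilon^{-2})$. We do not know whether it can be taken polynomial. The next section avoids it for orthogonally invariant data.

\section{Problem-dependent inner approximation schemes}\label{sec:inner}

In this section we use the approximate tests to choose the vertices of an embedded graph. The matrices to be tested depend on the random data, so we restrict them to a finite family fixed in advance.

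For $\eta\in(0,1)$, let $Y_\eta$ be the set of points of norm at most $2$ in the lattice $\frac{\eta}{\sqrt{m+1}}\Z^{m+1}$. Rounding moves any unit vector by at most $\eta/2$ to a point of $Y_\eta$, and comparing volumes gives $|Y_\eta|\le(11/\eta)^{m+1}$.

\begin{definition}
A family $(x_y)_{y\in Y_\eta}$ of nonnegative unit vectors is $\eta$-accurate if $x_y^T(\cA^*y)x_y\le\lambda_+(\cA^*y)+\eta$ for all $y\in Y_\eta$.
\end{definition}

The following scheme consults only $O(m^2/\eta^3)$ members of such a family. Its inner loop is the perceptron iteration \cite{Nov62}.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\begin{description}
\item {\bf Scheme 2: Vertex generation for \eqref{P}}
\item[Step 0.] List the targets $q=(v,b)\pm2\eta e_i\in\R^{m+1}$, where $v\in\eta\Z\cap[-1,2]$ and $0\le i\le m$. Put $K=\lceil9(m+1)/\eta^2\rceil$.
\item[Step 1.] For each target $q$, start with $r=0$ and do the following $K$ times. Round $r/\|r\|$ (or $e_0$, if $r=0$) to $y\in Y_\eta$ and obtain $x_y$. Choose $a$ minimizing $r^Ta$ among the four points of $\{0,\cA(x_yx_y^T)\}+\{0,4e_0\}$. Replace $r$ by $r+a-q$.
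\item[Step 2.] Let the rows of $U$ be the vectors obtained in Step~1, scaled to have sum one, and let $G$ be the complete graph on them. Return $(G,U)$.
\end{description}
}}
\medskip

\begin{proposition}\label{prop:graph}
Assume {\bf A}1. If the family is $\eta$-accurate and \eqref{P} is $\rho$-regular with $13\eta\le\rho$, then the output of Scheme~2 satisfies $v_p(G,U)\le v_p+13\eta/\rho$.
\end{proposition}

\begin{proof}
Let $\cW=\{\cA(X):\ X\in\CP^n,\ \tr X\le1\}$. This compact convex set lies in the unit ball by {\bf A}1. In particular $\rho\le1$ and $|v_p|\le1$. Also,
\begin{equation}\label{support}
\min_{a\in\cW}y^Ta=\min\{0,\lambda_+(\cA^*y)\}.
\end{equation}
Writing ${\bf B}$ for the closed unit ball, we claim that
\begin{equation}\label{ball}
(v,b)+s{\bf B}\subseteq\cW+\R_+e_0\qquad\mbox{if }0<s\le\rho\mbox{ and }v\ge v_p+3s/\rho.
\end{equation}
Indeed, let $\|d\|\le s$. By {\bf A}3, $\cW$ contains a point $(v',b+\rho d/s)$. Combine it, with weight $s/\rho$, with $(v_p,b)\in\cW$. We get a point $(v'',b+d)\in\cW$ with $v''\le v_p+2s/\rho\le v-s$, which proves \eqref{ball}.

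Choose $v\in\eta\Z$ between $v_p+12\eta/\rho$ and $v_p+13\eta/\rho$, so that $-1\le v\le2$. By \eqref{ball}, the ball of radius $4\eta$ about $p=(v,b)$ lies in $\cW'=\cW+[0,4]e_0$. Hence $q+2\eta{\bf B}\subseteq\cW'$ for each of the targets $q=p\pm2\eta e_i$.

Consider the loop for such a target. By accuracy, {\bf A}1 and \eqref{support}, the chosen point $a$ satisfies
\[
r^Ta\le\min_{a'\in\cW'}r^Ta'+2\eta\|r\|\le r^Tq.
\]
The diameter of $\cW'$ is at most $6$, so each iteration increases $\|r\|^2$ by at most $36$. The mean $\bar q$ of the $K$ chosen points therefore has $\|\bar q-q\|\le6/\sqrt K\le2\eta/\sqrt{m+1}$. For any unit vector $y$, one of these targets has $y^T(q-p)\ge2\eta/\sqrt{m+1}$, and then $y^T(\bar q-p)\ge0$. So $p$ lies in the convex hull of the points $\bar q$.

It follows that $p=\cA(X)+te_0$, where $t\ge0$ and $X$ is a nonnegative combination of the matrices $x_yx_y^T$ used in Step~1. This $X$ belongs to $\SDD^G_+(U)$, satisfies the constraints exactly, and has $\tr(CX)\le v$. \qed
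\end{proof}

The proof uses only the vertices of $G$. The guarantee therefore also holds for the linear program on the same vertices, and edges can only improve the bound.

\subsection{Sign-invariant data}

We can now prove our main result. Since it holds for each fixed choice of the data, it holds for every distribution of data satisfying {\bf A}1 that is invariant under changes of sign of the variables.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $\varepsilon,\rho,\delta\in(0,1)$. There is a randomized algorithm with running time $F(m,\varepsilon,\rho,\delta)\,n^{O(1)}$ that has the following properties. Let $C,A_1,\ldots,A_m\in\cS^n$ be any matrices satisfying {\bf A}1, and consider \eqref{P} with the data $DCD,DA_1D,\ldots,DA_mD$.
\begin{enumerate}[{\rm (i)}]
\item From these data, the algorithm computes an embedded graph $(G,U)$ with at most $(143/(\varepsilon\rho))^{m+1}$ vertices.
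\item With probability at least $1-\delta$, we have $v_p\le v_p(G,U)\le v_p+\varepsilon$ simultaneously for all $b$ that make the program $\rho$-regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon\rho/13$, and let $\cA$ refer to the signed data. For each $y\in Y_\eta$, the matrix $\cA^*y/2$ is a random signing of a fixed matrix of norm at most one. Apply Theorem~\ref{thm:test} to it, with accuracy $\eta/2$ and failure probability $\delta/|Y_\eta|$, to obtain $x_y$. With probability at least $1-\delta$ the family is $\eta$-accurate. Take the complete graph on all its members, scaled to have sum one. Whatever $b$ is, the resulting cone contains the cone returned by Scheme~2, so Proposition~\ref{prop:graph} gives (ii). \qed
\end{proof}

For $\|S\|\le1$, the program with $C=S/2$, $A_1=I/2$ and $b=1/4$ satisfies {\bf A}1, is $\frac14$-regular, and has value $\lambda_+(S)/4$. By Proposition~\ref{prop:hard}, the task in Theorem~\ref{thm:main} is therefore NP-hard if no signings may be excluded, already for $m=1$ and constant $\varepsilon$ and $\rho$.

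\subsection{Orthogonally invariant data}

Under a random rotation, Proposition~\ref{prop:search} can be used directly and $m$ can grow with $n$. Put $h=\lceil n/2\rceil$, and let $v_h$ be the value of the semidefinite program
\[
\min\{\tr(C_{[h]}X):\ \tr((A_i)_{[h]}X)=b_i\ (1\le i\le m),\ \tr X\le1,\ X\succeq0\}.
\]

\begin{theorem}\label{thm:rot}
There is an absolute constant $c>0$ with the following property. Let $\varepsilon,\rho\in(0,1)$ and $\eta=\varepsilon\rho/13$, and suppose that $(m+1)\log(11/\eta)\le c\eta^2n$. Conjugate any data satisfying {\bf A}1 by one Haar-distributed orthogonal matrix $O$. Then the following statements hold for the new data with probability at least $1-e^{-c\eta^2n}$.
\begin{enumerate}[{\rm (i)}]
\item $|\lambda_+(\cA^*y)-\lambda_1((\cA^*y)_{[h]})|\le2\eta\|y\|$ for all $y\in\R^{m+1}$.
\item For every $b$ that makes \eqref{P} $\rho$-regular, Scheme~2, with the vectors $x_y$ supplied by Proposition~\ref{prop:search}, runs in time $n^{O(1)}$ and gives $v_p(G,U)\le v_p+\varepsilon$.
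\item For every such $b$, we have $|v_p-v_h|\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c_1,c_2,\ldots$ are positive absolute constants. Fix $S$ with $\|S\|\le1$. Let $Q=O^TSO$ and $\mu_k=\Ex\,\lambda_1(Q_{[k]})$. The function $O\mapsto\lambda_1(Q_{[k]})$ is $2$-Lipschitz in the Frobenius norm, and it is unchanged when a column of $O$ changes sign. Concentration on the special orthogonal group \cite[Theorem~5.17]{Mec19} thus gives
\begin{equation}\label{conc}
\Prob(|\lambda_1(Q_{[k]})-\mu_k|>t)\le2e^{-c_1t^2n}.
\end{equation}
Principal submatrices of $Q$ of equal order have the same law, so Lemma~\ref{lem:self} gives $0\le\mu_{k-1}-\mu_k\le4/k$. In particular $|\mu_k-\mu_h|\le16|k-h|/n$ for $k\ge n/4$. Regard the first coordinate as index $0$. The submatrix defining $g_Q(H)$ has order $1+|H|$, so Hoeffding's inequality and \eqref{conc} yield
\[
\Prob(|g_Q(H)-\mu_h|>t)\le c_2e^{-c_3t^2n}.
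\]
Now $Q$ has the same law as $\hat DQ\hat D$. Apply Proposition~\ref{prop:search} with tolerance $\eta/10$ and $\mu=\mu_h$, conditionally on $O$, and use \eqref{conc} for $k=h$. Except with probability $c_4e^{-c_5\eta^2n}$, the vector $x$ computed from $Q$ satisfies
\[
x^TQx\le\lambda_+(Q)+\eta/2,\qquad|\lambda_+(Q)-\lambda_1(Q_{[h]})|\le\eta/2.
\]
We use this for $Q=\cA^*y/2$, $y\in Y_\eta$. If $c$ is small enough, a union bound shows that both inequalities hold for all these $y$ with the stated probability. Rounding an arbitrary unit vector to $Y_\eta$ gives (i). The family $(x_y)$ is $\eta$-accurate, and each member need only be computed when it is first requested. Since $m$ and $\eta^{-2}$ are $O(n)$, (ii) follows from Proposition~\ref{prop:graph}.

For (iii), let $\cW_h$ be the image under $\cA$ of the positive semidefinite matrices of trace at most one supported on $[h]\times[h]$. By (i) and \eqref{support}, the Hausdorff distance between $\cW$ and $\cW_h$ is at most $2\eta$. Taking $s=2\eta$ in \eqref{ball}, we get
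\[
(v_p+6\eta/\rho,b)+2\eta{\bf B}\subseteq\cW_h+\R_+e_0+2\eta{\bf B}.
\]
The ball can be cancelled because $\cW_h+\R_+e_0$ is closed and convex. Hence $v_h\le v_p+6\eta/\rho$. Conversely, $\cW$ contains a point $(v',b+d)$ within $2\eta$ of $(v_h,b)$. By {\bf A}3 it also contains a point whose last $m$ coordinates are $b-\rho d/(2\eta)$. Averaging the two with weights proportional to $1$ and $2\eta/\rho$ gives $v_p\le v'+4\eta/\rho\le v_h+6\eta/\rho$. \qed
\end{proof}

\section{Random instances}\label{sec:random}

We end with the test problems of \cite[Section~5.1]{GPS}. Let $M,M_1,\ldots,M_m$ be independent $n\times n$ matrices with independent standard Gaussian entries, and set
\[
C=M^TM,\qquad A_i=(M_i+M_i^T)/2,\qquad b_i=\tr(A_i(E+nI)).
\]
Let $v_{\rm dnn}$ be the lower bound obtained by replacing $\CP^n$ in \eqref{P} by the cone of entrywise nonnegative positive semidefinite matrices. All limits below are in probability.

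\begin{theorem}\label{thm:random}
Let $n\to\infty$ with $1\le m=o(n)$, and let $\varphi=(1+\sqrt5)/2$. Then the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item $v_p/(\sqrt n\,\|b\|)\to\varphi^{-5/2}$.
\item After the data are scaled, Scheme~2 computes in polynomial time an embedded graph with $v_p(G,U)/v_p\to1$.
\item $v_{\rm dnn}/v_p\to0$.
\item If $(G,U)$ is independent of the data and has $e^{o(n)}$ edges, then $v_p(G,U)/v_p\to\infty$.
\end{enumerate}
\end{theorem}

We need a known fact about deformed Gaussian matrices. Consider a Wishart matrix, normalized to have mean $I$, with limiting aspect ratio $r\in(0,1]$. Add an independent matrix from the Gaussian orthogonal ensemble whose limiting semicircle law has variance $\sigma^2\ge0$. The spectral distribution of the sum converges to the free convolution of the two limit laws, and its least eigenvalue converges to the left end of the support \cite{BS10,FSW21}. By \cite{Bia97}, that end is the supremum of $\omega-\sigma^2s(\omega)$ over $\omega$ to the left of the Marchenko--Pastur support, where $s$ is the Stieltjes transform of the Marchenko--Pastur law. The transform is the inverse of $s\mapsto1/(1+rs)-1/s$ on the interval of positive $s$ where this map increases, and the map decreases beyond that interval. The left end is therefore
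\begin{equation}\label{edge}
\ell(r,\sigma^2)=\sup_{s>0}\Big(\frac1{1+rs}-\frac1s-\sigma^2s\Big).
\end{equation}

\begin{proof}
Every event asserted below has probability tending to one. Put $\hat C=C/n$ and $\hat A(u)=n^{-1/2}\sum_{i=1}^mu_iA_i$. For a unit vector $u$, the matrix $\hat A(u)$ is independent of $\hat C$ and distributed as $\hat A(e_1)$. Fix $\alpha\ge0$ and $t>0$. Given $\hat C$, an eigenvalue of given index of $\alpha\hat C-t\hat A(u)$, or of its leading block of order $h$, is a $tn^{-1/2}$-Lipschitz function of a standard Gaussian matrix. It differs by more than $\omega$ from its conditional mean with probability at most $2e^{-\omega^2n/(2t^2)}$, and that mean does not depend on $u$.

For each fixed mesh, the unit sphere of $\R^m$ has a net of size $e^{o(n)}$. Since $\|\hat A(e_1)\|\to\sqrt2$, a $\frac14$-net gives $\|\hat A(u)\|\le2\|u\|$ for all $u$. Finer nets then show that each of the eigenvalues above is, uniformly in $u$, within $o(1)$ of its value at $u=e_1$.

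As $\|\hat C\|\to4$, the data $\hat C/5$, $\hat A(e_i)/5$ satisfy {\bf A}1. Their law is orthogonally invariant, so Theorem~\ref{thm:rot} applies with $\rho=1/20$ and $\varepsilon\to0$ slowly enough. The leading block of $\hat C$ has aspect ratio tending to $1/2$, and that of $\hat A(e_1)$ has a limiting semicircle law of variance $1/4$. We conclude that, for fixed $t\ge0$ and uniformly over unit vectors $u$,
\begin{equation}\label{limits}
\lambda_+(\hat C-t\hat A(u))\to\ell(1/2,t^2/4),\qquad\lambda_+(\hat A(u))\to-1.
\end{equation}

We first prove (i). By \eqref{edge}, $\ell(1/2,t^2/4)$ is positive for $t<t_*$ and negative for $t>t_*$, where
\[
t_*^2=\max_{s>0}\frac{4(s-2)}{s^2(s+2)}=\varphi^{-5};
\]
the maximum is attained at $s=1+\sqrt5$. The feasible set of \eqref{Dual} is convex, and its slack matrix at $y=t\sqrt n\,u$ is $n(\hat C-t\hat A(u))$. By \eqref{limits}, this set lies between two balls about the origin of radius $(t_*+o(1))\sqrt n$. Strong duality holds because $C\succ0$ and $E+nI$ is feasible. This proves (i).

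For (ii), take the data $\hat C/5$, $\hat A(e_i)/5$ and scale $b$ to have norm $1/20$. These scalings do not change $v_p(G,U)/v_p$. By the second limit in \eqref{limits}, every right-hand side of norm at most $1/10$ is attained with trace at most one. So {\bf A}3 holds with $\rho=1/20$. By (i), the optimal value tends to $t_*/20$. Since $\lambda_+(\hat C)\to\ell(1/2,0)=(1-1/\sqrt2)^2$, an optimal $X$ has
\[
\tr X\le\frac{\tr(\hat CX)}{\lambda_+(\hat C)}\to\frac{t_*}{4(1-1/\sqrt2)^2}<0.9.
\]
Thus {\bf A}2 holds, and Theorem~\ref{thm:rot}(ii) gives (ii).

For (iii) we adapt the feasible point constructed in \cite[Section~2]{BKW21}. Fix $t\in(0,1)$. The spectral distribution of $S(u)=\hat C-t\hat A(u)$ has a limit whose support begins at $\ell(1,t^2/2)<0$. Hence there are $\beta,\kappa\in(0,1)$ such that $\lambda_k(S(u))\le-\kappa$ for $k=\lceil\beta n\rceil$ and all unit $u$. Put $\omega=\beta\kappa/14$. For fixed $u$, the orthogonal projector $P$ onto the span of the lowest $k$ eigenvectors is uniformly distributed. By concentration on the orthogonal group, all its off-diagonal entries have modulus at most $\omega$, except with exponentially small probability. This therefore holds for all $u$ in a $\kappa/16$-net. For such $u$ the matrix $X=(P+\omega E)/k$ is doubly nonnegative and has trace at most $2$. As $\|S(u)\|\le7$,
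\[
\tr(S(u)X)\le-\kappa+7\omega/\beta=-\kappa/2.
\]
Moving $u$ by $\kappa/16$ changes the left side by at most $\kappa/4$. So no $y$ of norm $t\sqrt n$ is feasible for the dual of the doubly nonnegative relaxation. By convexity and strong duality, $0\le v_{\rm dnn}\le t\sqrt n\,\|b\|$. Since $t$ was arbitrary, (iii) follows from (i).

Finally, we prove (iv). Fix $\omega>0$, and let $V$ be the span of the endpoints of an edge, so that $\dim V\le2$. Except with exponentially small probability, the form $\hat C$ restricted to $V$ has least eigenvalue at least $1/2$. The squared Frobenius norms of the restrictions of $A_1,\ldots,A_m$ to $V$ add up to a chi-square variable with at most $3m$ degrees of freedom. This exceeds $\omega^2n$ with exponentially small probability. By a union bound over the edges, $C-\sum_iy_iA_i$ is positive semidefinite on every such $V$ whenever $\|y\|\le\sqrt n/(2\omega)$. It then lies in the dual of $\SDD^G_+(U)$, and weak duality gives $v_p(G,U)\ge\sqrt n\,\|b\|/(2\omega)$. As $\omega$ was arbitrary, (iv) follows. \qed
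\end{proof}

Theorem~\ref{thm:random} is asymptotic. The experiments in \cite{BKW21} show that the doubly nonnegative bound can look tight until $n$ is large, so the theorem does not apportion the gaps measured in \cite{GPS} for $n\le25$. It also concerns Scheme~2 above; whether the particular heuristics of \cite{GPS} achieve the same ratio remains open.

\begin{thebibliography}{99}

\bibitem{AM85} Adler, I., Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J. ACM 32, 871--895 (1985)

\bibitem{ADH17} Ahmadi, A.A., Dash, S., Hall, G.: Optimization over structured subsets of positive semidefinite matrices via column generation. Discrete Optim. 24, 129--151 (2017)

\bibitem{AK00} Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoret. Comput. Sci. 237, 123--134 (2000)

\bibitem{ALMT14} Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference 3, 224--294 (2014)

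\bibitem{BS10} Bai, Z., Silverstein, J.W.: Spectral Analysis of Large Dimensional Random Matrices, 2nd edn. Springer (2010)

\bibitem{BKW21} Bandeira, A.S., Kunisky, D., Wein, A.S.: Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243 (2020)

\bibitem{Bia97} Biane, P.: On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. 46, 705--718 (1997)

\bibitem{BdK02} Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. 24, 163--185 (2002)

\bibitem{BD09} Bundfuss, S., D\"ur, M.: An adaptive linear approximation algorithm for copositive programs. SIAM J. Optim. 20, 30--53 (2009)

\bibitem{Bur09} Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. 120, 479--495 (2009)

\bibitem{dKP02} de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. 12, 875--892 (2002)

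\bibitem{EYY12} Erd\H{o}s, L., Yau, H.-T., Yin, J.: Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math. 229, 1435--1515 (2012)

\bibitem{FSW21} Fan, Z., Sun, Y., Wang, Z.: Principal components in linear mixed models with general bulk. Ann. Statist. 49, 1489--1513 (2021)

\bibitem{FV16} Feldman, V., Vondr\'ak, J.: Optimal bounds on approximation of submodular and XOS functions by juntas. SIAM J. Comput. 45, 1129--1170 (2016)

\bibitem{Fri98} Friedgut, E.: Boolean functions with low average sensitivity depend on few coordinates. Combinatorica 18, 27--35 (1998)

\bibitem{GPS} Gouveia, J., Pong, T.K., Saee, M.: Inner approximating the completely positive cone via the cone of scaled diagonally dominant matrices. J. Global Optim. 76, 383--405 (2020). arXiv:1807.00379

\bibitem{Las14} Lasserre, J.B.: New approximations for the cone of copositive matrices and its dual. Math. Program. 144, 265--276 (2014)

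\bibitem{Law83} Lawrence, J.: Lopsided sets and orthant-intersection by convex sets. Pacific J. Math. 104, 155--173 (1983)

\bibitem{LH74} Lawson, C.L., Hanson, R.J.: Solving Least Squares Problems. Prentice-Hall (1974)

\bibitem{Mec19} Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)

\bibitem{MR16} Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. IEEE Trans. Inform. Theory 62, 1458--1484 (2016)

\bibitem{MK87} Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. 39, 117--129 (1987)

\bibitem{NPT25} Nishijima, M., Poirion, P.-L., Takeda, A.: Inexact subgradient algorithm with a non-asymptotic convergence guarantee for copositive programming problems. arXiv:2510.27160 (2025)

\bibitem{Nov62} Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata, pp. 615--622 (1962)

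\bibitem{Paj85} Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann (1985)

\bibitem{Par00} Parrilo, P.A.: Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. PhD thesis, California Institute of Technology (2000)

\bibitem{Tal94} Talagrand, M.: On Russo's approximate zero-one law. Ann. Probab. 22, 1576--1587 (1994)

\bibitem{Tod86} Todd, M.J.: Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. Math. Program. 35, 173--192 (1986)

\bibitem{Yil12} Y\i ld\i r\i m, E.A.: On the accuracy of uniform polyhedral approximations of the copositive cone. Optim. Methods Softw. 27, 155--173 (2012)

\end{thebibliography}

\end{document}
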